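\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\ub}{\bar u}

\title{Optimal Control of a SIR Epidemic With ICU Constraints\\ Under Vaccination or Waning Immunity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
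\maketitle

\begin{abstract}
We look for the cheapest reduction of the transmission rate that keeps an epidemic below an intensive care unit (ICU) bound until the immunity threshold is crossed. The cost is affine in the control, and the horizon is large enough or infinite. For the classical SIR model, Avram, Freddi and Goreac proved that a greedy control is optimal.

We solve the problem when a closed population with permanent immunity is vaccinated at an arbitrary constant rate $v>0$. If an intervention is needed and feasible, every optimal control belongs to an explicit two-parameter family, has at most six phases, and has a full lockdown as its last intervention. All six phases can occur, and uniqueness can fail. The greedy control is then never optimal, and we give the sharp bound for its relative cost.

We also allow for births and waning immunity, with an ICU bound above the endemic level. The greedy control is the unique optimum if vaccination is slower than recovery and the net inflow of susceptibles is initially non-negative. It is never optimal if this inflow is negative at the point where the ICU level meets the immunity threshold.
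\end{abstract}

\section{Introduction}

Since the COVID-19 pandemic, much attention has gone to control problems in which the number of infected must stay below a given bound. We study such a problem for the following extension of the SIR model \cite{KM}:
\begin{equation}\label{sys}
\begin{cases}
\dot s=-b\,s\,i+a(s,i),\\
\dot i=b\,s\,i-\gamma i,
\end{cases}
\qquad a(s,i):=\mu(1-s)+\omega(1-s-i)-vs .
\end{equation}
The constants $v,\omega,\mu\ge0$ are the rates of vaccination, of loss of immunity, and of birth and death. The infected recover or die at the total rate $\gamma>\mu$. We call $a$ the \emph{net inflow} of susceptibles. The control $b$ is a measurable function with values in $[\beta_*,\beta]$, where $0<\beta_*<\beta$. The value $\beta$ means no intervention, and the value $\beta_*$ is a \emph{lockdown}.

The epidemic starts above the \emph{immunity threshold}, that is, from $s_0>\gamma/\beta$. We minimize
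\begin{equation}\label{cost}
J(t_f,b)=\int_0^{t_f}\big[\lambda_1+\lambda_2(\beta-b(t))\big]\,dt,\qquad \lambda_1\ge0,\quad\lambda_2>0,
\end{equation}
under the \emph{ICU constraint} $i(t)\le i_M$, with $0<i_M<1$, and under the requirement that $s$ fall below $\gamma/\beta$ by the time $t_f$.

For $\mu=\omega=v=0$, this problem was solved by Avram, Freddi and Goreac \cite[Theorem 5.6]{AFG}. The optimal control is \emph{greedy}. It waits as long as possible, locks down if this is needed to stop $i$ at the level $i_M$, keeps $i=i_M$ until $s=\gamma/\beta$, and then lifts all measures. With no positive lower bound on $b$, this is the ``filling the box'' policy of Miclo, Spiro and Weibull \cite{MSW}; see also \cite{Angulo}. The result has been extended to state-dependent costs \cite{FGLX}, to an infinite horizon \cite{FG} and to state-dependent transmission rates \cite{Alutto}. A policy of the same type minimizes the peak under a budget, for the SIR model and for a class of planar Kolmogorov systems \cite{MR1,MR2}, and the two problems are dual \cite{GR}. A boundary arc followed by a lockdown appears in \cite{Bald}, where the objective is the final size.

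Vaccination under an ICU constraint is analysed by Della Rossa, Freddi and Goreac \cite{DFG}, with the transmission rate held fixed. Its interplay with lockdowns has been explored numerically, for instance in \cite{Jab}. We know of no exact solution of the problem of \cite{AFG} during a vaccination campaign.

Our results concern feasible initial data from which some intervention is needed, and horizons that are large enough or infinite. They are as follows.
\begin{enumerate}
\item For $\mu=\omega=0$ and every $v>0$, we determine all optimal controls (Theorem \ref{ThMain}). They have the form
\[
\beta_*,\quad \beta,\quad \beta_*,\quad \gamma/s,\quad \beta_*,\quad \beta,
\]
and they correspond to the minimum points of an explicit function of two variables. Any of the first four phases may be absent, but the last lockdown is always present. Hence the greedy control is not optimal, however small $v$ is. Its effort $\int(\beta-b)\,dt$ is less than $\beta s_0/\gamma$ times the optimal one.
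\item This description is sharp (Section \ref{SecScen}). The factor $\beta s_0/\gamma$ cannot be lowered, all six phases can be present, and there can be more than one optimal control.
\item For the full model \eqref{sys}, with $i_M$ above the endemic level, we relate the optimality of the greedy control to the sign of $a$ (Theorem \ref{ThGreedy}). It is the unique optimal control if $v<\gamma-\mu$ and $a(s_0,i_0)\ge0$. It is never optimal if $a(\gamma/\beta,i_M)<0$. The first statement covers the SIRS model with vital dynamics, and it contains the optimality and uniqueness result of \cite{AFG} as the borderline case $a\equiv0$.
\end{enumerate}
We do not use Pontryagin's principle. Under vaccination, two first integrals turn the problem into the minimization of a non-convex integral over monotone functions lying below an obstacle. The main step is a second-order condition, which leaves room for at most one interior jump of a minimizer.

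Section \ref{SecZones} describes the zones of the state space, and Section \ref{SecProb} states the control problems. The greedy control is examined in Section \ref{SecGreedy}. Section \ref{SecVacc} solves the problem with vaccination, and Section \ref{SecScen} contains the examples. Conclusions follow, and the Appendix proves the theorem of Section \ref{SecZones}.

\medskip
\noindent\textbf{Notations.}
\begin{enumerate}
\item We write $X=(s,i)$ and $X_0=(s_0,i_0)$. For a constant $k$, a \emph{$k$-orbit} is a trajectory of \eqref{sys} with $b\equiv k$. Functions that agree almost everywhere are identified.
\item We set
\begin{gather*}
\ub:=\beta-\beta_*,\qquad \kappa:=\mu+\omega+v,\qquad c:=\gamma-\mu-v,\qquad D:=\gamma i-a(s,i),\\
P:=(\gamma/\beta,\,i_M),\qquad Q:=(\gamma/\beta_*,\,i_M).
\end{gather*}
\end{enumerate}

\section{No-Effort and Feasible Zones}\label{SecZones}

The normalization $s+i\le1$ plays no role in the proofs, so we work in the strip $\bS:=(0,\infty)\times(0,i_M]$. As long as $i\le i_M$, both components stay positive and $s\le\max\{s_0,1\}$. Along every trajectory,
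\begin{equation}\label{ident}
\frac{d}{dt}(s+i)=-D,\qquad \dot D=-\kappa D+c\,(bs-\gamma)i,\qquad \dot a=-\kappa a+(\mu+v)bsi+\omega\gamma i .
\end{equation}
Two consequences will be used repeatedly.
\begin{itemize}
\item[(I1)] The inequality $a\ge0$ is preserved by every control.
\item[(I2)] If $c>0$ then, as long as $bs>\gamma$, the inequality $D\ge0$ is preserved and becomes strict at once.
\end{itemize}
Throughout the paper we assume that
\begin{equation}\label{H}
D(P)>0,\qquad\text{that is,}\qquad i_M>\frac{\mu+\omega-\kappa\gamma/\beta}{\gamma+\omega}.
\end{equation}
When the last fraction is positive, it is the endemic level of the uncontrolled system. The assumption is automatic for $\mu=\omega=0$. It is also almost necessary. Indeed $\dot s\ge-D-(\beta s-\gamma)i$, so if $D(P)<0$ no trajectory in $\bS$ reaches $s=\gamma/\beta$ from above.

\begin{definition}
\begin{enumerate}
\item A control is \emph{admissible} for $X_0\in\bS$ if $i(t)\le i_M$ for all $t\ge0$ and its \emph{effort} $E(b):=\int_0^\infty(\beta-b)\,dt$ is finite.
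\item The \emph{no-effort zone} $\cA$ is the set of $X_0\in\bS$ for which $b\equiv\beta$ is admissible. The \emph{feasible zone} $\cB$ is the set of $X_0\in\bS$ for which some control is admissible.
\item Let $k\in\{\beta_*,\beta\}$ and $\bS_k:=\{X\in\bS:\ s>\gamma/k\}$. The \emph{overflow zone} $\cO_k$ is the set of $X\in\bS_k$ whose $k$-orbit reaches the line $i=i_M$, at a time $t\ge0$, while still in $\bS_k$. The point reached is denoted by $(\sigma_k(X),i_M)$.
\item $\Gamma_k$ is the set of $X\in\bS_k$ whose $k$-orbit first leaves $\bS_k$ at the point $(\gamma/k,i_M)$.
\end{enumerate}
\end{definition}

Note that each level set of $\sigma_k$ is a single arc of a $k$-orbit. For the classical model, $\cA$ and $\cB$ are computed in \cite[Theorem 2.3]{AFG}. In general no first integral is available and $s$ need not be monotone. The following properties replace the explicit formulas.

\begin{theorem}\label{ThZones}
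Let $k\in\{\beta_*,\beta\}$.
\begin{enumerate}
\item If a trajectory starts in $\bS_\beta$ and satisfies $i\le i_M$ until it first reaches $s=\gamma/\beta$, then it is in $\cA$ at that time. Moreover, $\bS_\beta\setminus\cA=\cO_\beta$.
\item Relative to $\bS_k$, the set $\cO_k$ is open and $\cO_k\cup\Gamma_k$ is closed. If $\cO_k\ni X_n\to X\in\Gamma_k$, then $\sigma_k(X_n)\to\gamma/k$.
\item The function $\sigma_k$ is smooth. There is a smooth function $m_k>0$ such that, along every trajectory in $\cO_k$,
\[
\frac{d}{dt}\sigma_k=(b-k)\,m_kD .
\]
Along $k$-orbits, $\dot m_k=(\kappa+a/s)\,m_k$.
\item If an admissible trajectory starts in $\cO_\beta$ and $T\le\infty$ is its exit time from $\cO_\beta$, then $\sigma_\beta(X(t))\to\gamma/\beta$ as $t\uparrow T$.
\item If $c>0$, no point of $\cO_{\beta_*}$ with $D\ge0$ belongs to $\cB$.
\end{enumerate}
\end{theorem}

The proof is given in the Appendix.

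\section{The Control Problems}\label{SecProb}

Let $X_0\in\cB\cap\bS_\beta$.

\begin{problem}
Given $t_f>0$, minimize \eqref{cost} under the ICU constraint on $[0,t_f]$ and the target condition $\min_{[0,t_f]}s<\gamma/\beta$. We call this problem $\cP$. With the target $\min_{[0,t_f]}s\le\gamma/\beta-\eps$, where $\eps>0$, we call it $\cP_\eps$.
\end{problem}

If $\mu=\omega=0$, the minimum of $s$ is $s(t_f)$, and these are the targets of \cite{AFG}.

\begin{problem}
Minimize $E(b)$ over all admissible controls. We call this problem $\cP_\infty$ and denote its value by $V(X_0)$.
\end{problem}

\begin{proposition}\label{PropHor}
Suppose that some optimal control of $\cP_\infty$ satisfies the target condition of $\cP$. Then $\cP$ has the value $\lambda_1t_f+\lambda_2V(X_0)$. Its optimal controls are exactly the restrictions to $[0,t_f]$ of the optimal controls of $\cP_\infty$ that satisfy the target condition. The same holds for $\cP_\eps$.
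\end{proposition}

\begin{proof}
Let $b$ satisfy the constraints of $\cP$ or $\cP_\eps$. Let $\tilde b$ equal $b$ until $s$ first reaches $\gamma/\beta$, and $\beta$ afterwards. By assertion 1 of Theorem \ref{ThZones}, $\tilde b$ is admissible. Hence
\[
J(t_f,b)\ge\lambda_1t_f+\lambda_2E(\tilde b)\ge\lambda_1t_f+\lambda_2V(X_0),
\]
with equality throughout only if $b=\tilde b$ on $[0,t_f]$ and $\tilde b$ is optimal for $\cP_\infty$. Conversely, the restriction of an optimal control of $\cP_\infty$ costs at most $\lambda_1t_f+\lambda_2V(X_0)$.
\end{proof}

From now on, ``optimal'' refers to $\cP_\infty$ unless another problem is named. On $\cA$ the only optimal control is $\beta$, so we consider $X_0\in\cB\cap\cO_\beta$.

\section{The Greedy Control. General Considerations}\label{SecGreedy}

Let
\[
\Gamma:=\{X\in\Gamma_{\beta_*}:\ D(X)\ge0\}\ \cup\ \Big(\big(\tfrac\gamma\beta,\tfrac\gamma{\beta_*}\big]\times\{i_M\}\Big).
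\]
The \emph{greedy control} $b^{gr}$ equals $\beta$ until the trajectory meets $\Gamma$. It then follows $\Gamma$ to the point $P$, with $b=\beta_*$ on the first piece and $b=\gamma/s$ on the second, and it equals $\beta$ afterwards. On the second piece $\dot s=-D\le-D(P)$, so $P$ is reached in finite time.

We write $\sigma:=\sigma_\beta$ and $G:=m_\beta D$. By Theorem \ref{ThZones} and \eqref{ident}, in $\cO_\beta$ we have
\begin{align}
\dot\sigma&=-(\beta-b)\,G&&\text{along every trajectory},\label{dsigma}\\
\dot G&=m_\beta\Big[\frac{aD}{s}+c\,(\beta s-\gamma)i\Big]&&\text{along $\beta$-orbits}.\label{dG}
\end{align}
Thus $G$ is the decrease of $\sigma$ obtained per unit of effort.

\begin{lemma}\label{LemGamma}
Let $c>0$. Then $\Gamma$ is an arc contained in $\cO_\beta$, and $\sigma$ is strictly decreasing along it. The forward $\beta$-orbit of every $X\in\cB\cap\cO_\beta$ meets $\Gamma$ no later than it meets the line $i=i_M$. In particular, $b^{gr}$ is admissible for $X$.
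\end{lemma}

\begin{proof}
The numbered assertions are those of Theorem \ref{ThZones}. By (I2), the first piece of $\Gamma$ is an arc of a $\beta_*$-orbit ending at $Q$, and $D>0$ on $\Gamma$ except possibly at its first point. Follow this arc backwards from $Q\in\cO_\beta$. By \eqref{dsigma}, $\sigma\ge\gamma/\beta_*$ as long as we stay in $\cO_\beta$. By assertion 2, we therefore never leave $\cO_\beta$. Together with \eqref{dsigma}, this proves the first statement.

The second statement is clear if $\sigma(X)\le\gamma/\beta_*$, so let $\sigma(X)>\gamma/\beta_*$. Suppose first that $D(X)\ge0$. On the $\beta$-orbit from $X$ to $(\sigma(X),i_M)$ we have $D\ge0$ and $\dot s=-D-(\beta s-\gamma)i<0$. Hence this arc lies in $\bS_{\beta_*}$. It ends in $\cO_{\beta_*}$ and, by assertion 5, it starts outside $\cO_{\beta_*}$. By assertion 2 it contains a point of $\Gamma_{\beta_*}$, and this point is in $\Gamma$.

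Suppose now that $D(X)<0$, and take an admissible trajectory from $X$. By assertion 4 there is a last time $t_1$, before its exit from $\cO_\beta$, at which $\sigma=\sigma(X)$. Just after $t_1$ we have $\sigma<\sigma(X)$, so \eqref{dsigma} gives $D(X(t_1))\ge0$. The point $X(t_1)\in\cB$ is on the same $\beta$-orbit as $X$, and by (I2) it comes after $X$. The previous case applies to it.
\end{proof}

Let $\bar G(r)$ be the value of $G$ at the point of $\Gamma$ where $\sigma=r$. This function is continuous on the interval $\sigma(\Gamma)$ and positive in its interior. By \eqref{dsigma}, the effort spent along $\Gamma$ from that point to $P$ is
\[
U(r):=\int_{\gamma/\beta}^{r}\frac{d\rho}{\bar G(\rho)}<\infty .
\]
For $r\le\gamma/\beta_*$ we have $\bar G(r)=G(r,i_M)$, and these definitions make sense for either sign of $c$.

\begin{theorem}\label{ThGreedy}
Assume \eqref{H}, and let $X_0\in\cB\setminus\cA$ with $s_0>\gamma/\beta$.
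\begin{enumerate}
\item If $v<\gamma-\mu$ and $a(X_0)\ge0$, then $b^{gr}$ is the unique optimal control and $V(X_0)=U(\sigma(X_0))$. If $t_f$ exceeds the time at which the greedy trajectory reaches $P$, then $b^{gr}$ is also the unique optimal control of $\cP$, and of $\cP_\eps$ for $\eps$ small enough.
\item If $a(P)<0$, no optimal trajectory arrives at $P$ along the line $i=i_M$. In particular, $b^{gr}$ is not optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Assertion 1.} We use a verification argument, as is done in \cite{FGLX} for the classical model, where $\sigma$ is given by a first integral. We claim that
\begin{equation}\label{Gbound}
G(X)\le\bar G(\sigma(X))\quad\text{for all }X\in\cB\cap\cO_\beta\text{ with }a(X)\ge0,
\end{equation}
with equality if and only if $X\in\Gamma$. If $D(X)<0$, then $G(X)<0\le\bar G(\sigma(X))$. If $D(X)\ge0$, then (I1), (I2) and \eqref{dG} show that $G$ is strictly increasing along the forward $\beta$-orbit of $X$. This orbit meets $\Gamma$ by Lemma \ref{LemGamma}, and the claim follows.

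Let $b$ be admissible, let $T$ be the exit time from $\cO_\beta$, and put $r_0:=\sigma(X_0)$. By (I1), inequality \eqref{Gbound} applies to $X(t)$ for all $t<T$. Since $\sigma\to\gamma/\beta$ as $t\uparrow T$, there is a last time $t_1<T$ at which $\sigma=r_0$. On $(t_1,T)$ we have $\sigma<r_0$ and
\[
-\frac{d}{dt}U(\sigma)=(\beta-b)\frac{G}{\bar G(\sigma)}\le\beta-b .
\]
Integration gives $E(b)\ge U(r_0)=E(b^{gr})$.

Suppose that equality holds. Then $b=\beta$ outside $(t_1,T)$, and also on the open set
\[
N:=\{t\in(t_1,T):\ G<\bar G(\sigma)\}=\{t\in(t_1,T):\ X(t)\notin\Gamma\}.
\]
Let $(t',t'')$ be a component of $N$. On it $\sigma$ is a constant smaller than $r_0$, so $t'>t_1$ and $X(t')\in\Gamma$. The points $X(t)$, $t\in(t',t'')$, are then feasible and lie past the only point of $\Gamma$ on their level set of $\sigma$. This contradicts Lemma \ref{LemGamma}, so $N$ is empty.

Thus the trajectory follows its $\beta$-orbit up to $\Gamma$ and stays on $\Gamma$ until the time $T$. The velocities given by two control values $b,b'$ have determinant $\pm(b-b')siD$, so only one value is tangent to $\Gamma$. Hence $b=b^{gr}$. Since $\dot s<0$ at $P$, the statements on $\cP$ and $\cP_\eps$ follow from Proposition \ref{PropHor}.

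\smallskip
\emph{Assertion 2.} Choose $\delta>0$ so small that, on $R:=(\gamma/\beta,\gamma/\beta+\delta)\times(i_M-\delta,i_M]$, we have $a<0$, $\beta_*s<\gamma$, and the bracket in \eqref{dG} is negative. The $\beta$-orbit of a point $X\in R\cap\cO_\beta$ stays in $R$ until it reaches $i=i_M$. Therefore $G(X)>\bar G(\sigma(X))$ whenever $i<i_M$.

Start from $(s_1,i_M)\in R$ and apply $\beta_*$ until the exit time $T>0$ from $R\cap\cO_\beta$. On $(0,T)$ both $s$ and $i$ decrease strictly, and $\frac{d}{dt}U(\sigma)<-\ub$. Hence $\ub T<U(s_1)$. If $s_1$ is close to $\gamma/\beta$, then $T$ is so small that $i(T)\ge i_Me^{-\gamma T}>i_M-\delta$. So the trajectory leaves $\cO_\beta$ at the time $T$, and $X(T)\in\cA$ by assertion 1 of Theorem \ref{ThZones}. This gives $V(s_1,i_M)<U(s_1)$. Any trajectory that arrives at $P$ along $i=i_M$ passes through such a point, and it can be improved from there.
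\end{proof}

\begin{remark}
\begin{enumerate}
\item If $v=0$, then $a\ge0$ whenever $s+i\le1$. So assertion 1 needs no condition on $\mu$ and $\omega$ other than \eqref{H}. The case $\mu=\omega=0$ is that of \cite{AFG}.
\item Let $v<\gamma-\mu$. For data as in the theorem and close to $P$, the greedy control is optimal if $a(P)>0$ and is not optimal if $a(P)<0$. The classical model lies on the boundary between the two regimes.
\end{enumerate}
\end{remark}

\section{Optimal Controls Under Vaccination}\label{SecVacc}

In this section and the next, $\mu=\omega=0$ and $v>0$. Then $D=\gamma i+vs>0$, the constant $c=\gamma-v$ may have either sign, and $s$ is decreasing with $s(t)\le s_0e^{-vt}$.

\subsection{Reduction to Monotone Profiles}

The function $H_k:=k(s+i)-\gamma\log s+v\log i$ is a known first integral of the $k$-orbits; see \cite[Theorem 2.1]{DFG}. For an arbitrary control, $\dot H_k=(b-k)D$. We use two of these integrals as coordinates:
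\[
x:=-H_\beta/\ub,\qquad y:=H_{\beta_*}/\ub .
\]
We have $x+y=-(s+i)$. On each segment where $s+i$ is constant, $v\log i-\gamma\log s$ has a positive derivative in $i$ and takes all real values. So $(s,i)\mapsto(x,y)$ is a diffeomorphism of $(0,\infty)^2$ onto $\{x+y<0\}$. We regard functions of $(s,i)$ as functions of $(x,y)$, and we write $(x_0,y_0)$, $(x_P,y_P)$, $(x_Q,y_Q)$ for the coordinates of $X_0$, $P$, $Q$. The system becomes
\begin{equation}\label{xy}
\dot x=\frac{\beta-b}{\ub}\,D,\qquad \dot y=\frac{b-\beta_*}{\ub}\,D .
\end{equation}
A lockdown moves the state to the right, and the absence of measures moves it upwards. For any smooth $F$, its derivatives along $\beta_*$-orbits and $\beta$-orbits are $D\,\partial_xF$ and $D\,\partial_yF$, respectively.

Set
\[
K:=\frac{\gamma^2}{s}+\frac{v^2}{i},\qquad Z:=vs-\gamma i,\qquad \cZ:=\Big\{Z>\frac{\gamma v}{\beta_*}\Big\},\qquad q(s):=\frac{\gamma-\beta_*s}{\beta s-\gamma}.
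\]
The function $q$ is strictly decreasing for $s>\gamma/\beta$. Along a $k$-orbit, direct computation gives
\begin{equation}\label{DKZ}
\begin{gathered}
\dot D=-vD+c\,(ks-\gamma)i=si\,(ck-K),\\
\dot K=\frac{D}{si}\,(\gamma v-kZ),\qquad \dot Z=-vs(ki+v)-\gamma(ks-\gamma)i .
\end{gathered}
\end{equation}
We record four consequences of \eqref{sys} and \eqref{DKZ}.
\begin{itemize}
\item[(C1)] $s$ is strictly decreasing in $x$ and in $y$. Where $s>\gamma/\beta$, we have $\partial_yi>0$ and $\partial_yZ<0$.
\item[(C2)] $\partial_yD$ has the sign of $c\beta-K$.
\item[(C3)] In $\cZ$ we have $s>\gamma/\beta_*$, and both partial derivatives of $Z$ and of $K$ are negative. Hence, if $X\in\cZ$ and $X'\ne X$ satisfies $x'\le x$ and $y'\le y$, then $X'\in\cZ$ and $K(X')>K(X)$.
\item[(C4)] $\partial_xD=-v+c\,(\beta_*s-\gamma)i/D$. Where $s>\gamma/\beta$, we have $\partial_xD+q(s)\,\partial_yD=-v\,(1+q(s))$.
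\end{itemize}
In the new coordinates, $\Gamma\cup\{P\}$ is the graph of a continuous non-decreasing function $Y$ on $(-\infty,x_P]$. It equals $y_Q$ for $x\le x_Q$. For $x_Q\le x<x_P$ the graph lies on $i=i_M$, and $Y'=q(s)$ by \eqref{xy} with $b=\gamma/s$.

A \emph{profile} is a non-decreasing function $\varphi$ on $(x_0,x_P)$ with $y_0\le\varphi\le Y$. Its cost is
\[
I(\varphi):=\ub\int_{x_0}^{x_P}\frac{dx}{D(x,\varphi(x))}.
\]
A \emph{staircase} is a function of the form $\min\{Y,\psi\}$, where $\psi$ is a non-decreasing step function with finitely many jumps.

\begin{proposition}\label{PropRed}
\begin{enumerate}
\item $\cB\setminus\cA=\{x<x_P,\ y\le Y(x)\}\subset\bS_\beta$. This set contains every point of $\bS_\beta$ with $x_Q\le x<x_P$.
\item Let $X_0\in\cB\setminus\cA$. Every admissible control $b$ determines a profile $\varphi_b$ such that $E(b)\ge I(\varphi_b)$.
\item If a profile $\varphi$ is a staircase, exactly one admissible control satisfies $\varphi_b=\varphi$ and $E(b)=I(\varphi)$.
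\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Assertion 1.} Points of $\bS$ with $s\le\gamma/\beta$ are in $\cA$. Every trajectory from $\bS_\beta$ reaches the line $s=\gamma/\beta$, and on this line $i\le i_M$ is equivalent to $x\ge x_P$. A $\beta$-orbit has its peak there, so $\bS\setminus\cA=\bS_\beta\cap\{x<x_P\}$.

Take a point of this set with $y>Y(x)$. If $x\ge x_Q$, then (C1) gives $i>i_M$, which is impossible. If $x<x_Q$, an admissible trajectory would reach $x=x_Q$ inside $\bS_\beta$ with $y>y_Q$, and this has just been excluded. Conversely, by (C1) every point with $x<x_P$ and $y\le Y(x)$ lies in $\bS_\beta$, and the greedy control is admissible for it.

\emph{Assertion 2.} For $\xi\in(x_0,x_P]$ let $t(\xi)$ be the first time at which $x=\xi$. Put $T:=t(x_P)$ and $\varphi_b(\xi):=y(t(\xi))$. By \eqref{xy} and assertion 1, $\varphi_b$ is a profile. Whenever $\dot x(t)>0$ we have $t=t(x(t))$. A change of variables therefore gives
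\[
\int_0^T(\beta-b)\,dt=\ub\int_0^T\frac{\dot x}{D}\,dt=I(\varphi_b).
\]
So $E(b)\ge I(\varphi_b)$, with equality exactly when $b=\beta$ after $T$.

\emph{Assertion 3.} A trajectory with profile $\varphi$ describes, up to the time $T$, the graph of $\varphi$ completed by vertical segments at the jumps and at $x_0$. Since $\dot x+\dot y=D>0$, this curve determines the trajectory and the control. For a staircase, the curve is realized by $b=\beta$ on vertical segments, $b=\beta_*$ on horizontal ones, and $b=\gamma/s$ on $i=i_M$. It stays in $\bS$ and ends in $\cA$.
\end{proof}

\subsection{Structure of the Minimizers}

Minimizing an integral over monotone functions is familiar from the ``ironing'' problems of economics \cite{MuRo}. The difficulty here is that $1/D$ is not convex in $y$. Along a vertical line, $D$ may decrease, then increase, and then decrease again.

We also need the problem on subintervals. Fix $x_1<x_2\le x_P$ and $y_1\le y_2\le y_P$ with $y_1\le Y(x_1)$. Let $\cM$ be the set of non-decreasing functions $\varphi$ on $(x_1,x_2)$ with $y_1\le\varphi\le\min\{Y,y_2\}$, and let $I$ denote the integral over $(x_1,x_2)$. Let $\cM_N\subset\cM$ consist of the staircases $\min\{Y,\psi\}$ for which $\psi$ has values in $[y_1,y_2]$ and at most $N$ jumps. The cost depends continuously on the positions and levels of the steps, so it has a minimum on $\cM_N$.

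\begin{lemma}\label{LemJump}
Let $\varphi$ minimize $I$ on $\cM_N$ and be discontinuous at $\xi\in(x_1,x_2)$. Let $X^\pm=(s^\pm,i^\pm)$ be the points with coordinates $(\xi,\varphi(\xi^\pm))$. Then $D(X^-)=D(X^+)$ and $X^-\in\cZ$.
\end{lemma}

\begin{proof}
The step function $\psi$ jumps at $\xi$ from a level $\eta^-<Y(\xi)$ to a level $\eta^+$. Move this jump to a nearby position $x$. The derivative of the cost with respect to $x$ is $\ub\,\big(1/D^-(x)-1/D^+(x)\big)$, where
\[
D^-(x):=D(x,\eta^-),\qquad D^+(x):=D\big(x,\min\{Y(x),\eta^+\}\big).
\]
By minimality $D^-(\xi)=D^+(\xi)$, and the right derivative of $D^-$ at $\xi$ does not exceed that of $D^+$. In other words,
\begin{equation}\label{second}
D(X^-)=D(X^+),\qquad \partial_xD(X^-)\le\partial_xD(X^+)+p\,\partial_yD(X^+),
\end{equation}
where $p$ is the right derivative of $\min\{Y,\eta^+\}$ at $\xi$. Either $p=0$ or $p=q(s^+)>0$.

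By (C1) we have $s^->s^+>\gamma/\beta$ and $i^-<i^+$. Moreover $c>0$, since otherwise (C2) would give $D(X^+)<D(X^-)$.

\smallskip
\emph{Step 1. We claim that $p\,\partial_yD(X^+)\le0$.} Suppose not. Then $p=q(s^+)>0$ and $K(X^+)<c\beta$. Along the vertical segment from $X^-$ to $X^+$, the function $Z$ decreases strictly. By \eqref{DKZ}, $\partial_yK$ vanishes at most once there, passing from negative to positive values. So $K<\max\{K(X^-),K(X^+)\}$ inside the segment. If $K(X^-)\le c\beta$, then $D$ would increase strictly along the segment, contrary to \eqref{second}. Hence $\partial_yD(X^-)<0$.

By (C4), the right-hand side of the inequality in \eqref{second} equals $-v(1+q(s^+))$. If $s^-\le\gamma/\beta_*$, then $0\le q(s^-)<q(s^+)$, and (C4) gives
\[
\partial_xD(X^-)=-v\,(1+q(s^-))-q(s^-)\,\partial_yD(X^-)>-v\,(1+q(s^+)).
\]
If $s^->\gamma/\beta_*$, then $\partial_xD(X^-)>-v>-v(1+q(s^+))$. Both cases contradict \eqref{second}.

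\smallskip
\emph{Step 2.} By Step 1, $\partial_xD(X^-)\le\partial_xD(X^+)$. Since $D(X^-)=D(X^+)$ and $c>0$, (C4) turns this into
\[
g(X^-)\le g(X^+),\qquad g:=(\beta_*s-\gamma)i .
\]
In the $(s,i)$-plane, $X^-$ and $X^+$ lie on one straight line $\gamma i+vs=\text{const}$. On this line $g$ is a strictly concave function of $i$, with derivative $(\beta_*Z-\gamma v)/v$. As $i^-<i^+$ and $g(X^-)\le g(X^+)$, the derivative is positive at $X^-$. This says that $X^-\in\cZ$.
\end{proof}

For $(\xi,\eta)\in[x_1,x_2]\times[y_1,y_2]$, define
\[
\varphi_{\xi,\eta}(x):=\begin{cases}y_1&\text{if }x<\xi,\\ \min\{Y(x),\eta\}&\text{if }x>\xi.\end{cases}
\]

\begin{theorem}\label{ThProfile}
The functional $I$ attains its minimum on $\cM$, and every minimizer is of the form $\varphi_{\xi,\eta}$. One can choose $\xi=x_1$ unless the minimizer is discontinuous at $\xi\in(x_1,x_2)$. In that case $D(X^-)=D(X^+)$, $X^-\in\cZ$ and $K(X^-)\ge c\beta$.
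\end{theorem}

\begin{proof}
We begin with a remark. If $\psi$ jumps at $\xi$ and $\min\{Y,\psi\}$ does not, then $\psi(\xi^-)\ge Y(\xi)$. The step of $\psi$ before $\xi$ can then be raised to $\psi(\xi^+)$ without changing the staircase. So we may always assume that a staircase and its step function have the same jump points.

\smallskip
\emph{Step 1. A minimizer $\varphi$ on $\cM_N$ has at most two jumps.} Call a jump \emph{early} if $K(X^-)\ge c\beta$, and \emph{late} otherwise.

Let the jump at $\xi$ be early. By Lemma \ref{LemJump}, (C3) and (C2), we have $\partial_yD<0$ for $x<\xi$ and $y\le\varphi(\xi^-)$. Replacing $\varphi$ by $y_1$ on $(x_1,\xi)$ gives an element of $\cM_N$, whose cost is strictly smaller unless nothing has changed. Hence $\varphi=y_1$ on $(x_1,\xi)$. In particular, an early jump is the first jump.

Let the jump at $\xi$ be late. If $X^+\in\cZ$, then (C3) gives $K\le K(X^-)<c\beta$ on the segment from $X^-$ to $X^+$. This implies $D(X^+)>D(X^-)$, which is false. So $X^+\notin\cZ$. By (C3), no later point of the graph lies in $\cZ$, and by Lemma \ref{LemJump} there is no later jump. Thus a late jump is the last jump, and the claim follows.

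\smallskip
\emph{Step 2. Some staircase minimizes $I$ on $\cM$.} By Step 1, $\min_{\cM_N}I=\min_{\cM_2}I$ for every $N\ge2$. Every element of $\cM$ is an almost everywhere limit of elements of $\bigcup_N\cM_N$. By dominated convergence, $\inf_\cM I=\min_{\cM_2}I$.

\smallskip
\emph{Step 3. A staircase that minimizes $I$ on $\cM$ has the stated properties.} It is a minimizer on some $\cM_N$, so Step 1 applies. At a late jump we would have $\partial_yD(X^-)>0$. For small $\delta>0$, adding $\delta$ to $\varphi$ on $(\xi-\delta,\xi)$ would then give an element of $\cM$ with smaller cost. So there is either no jump, or a single early jump preceded by $\varphi=y_1$.

\smallskip
\emph{Step 4. Every minimizer $\varphi$ on $\cM$ is a staircase.} Divide $(x_1,x_2)$ into $n$ equal intervals. On each such interval $(x',x'')$, apply Step 2 with the bounds $\varphi(x'^+)$ and $\varphi(x''^-)$ in place of $y_1$ and $y_2$, and replace $\varphi$ by a minimizing staircase. The result is a staircase $\varphi_n\in\cM$ such that
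\[
I(\varphi_n)\le I(\varphi),\qquad \|\varphi_n-\varphi\|_{L^1}\le(x_2-x_1)(y_2-y_1)/n .
\]
By Step 3, $\varphi_n=\varphi_{\xi_n,\eta_n}$. A subsequence of $(\xi_n,\eta_n)$ converges to some $(\xi,\eta)$, and then $\varphi=\varphi_{\xi,\eta}$.
\end{proof}

\subsection{The Optimal Control}

We return to the whole interval, with $(x_1,y_1)=(x_0,y_0)$ and $(x_2,y_2)=(x_P,y_P)$. On the rectangle $[x_0,x_P]\times[y_0,y_P]$, let
\[
C(\xi,\eta):=I(\varphi_{\xi,\eta})=\ub\int_{x_0}^{\xi}\frac{dx}{D(x,y_0)}+\ub\int_{\xi}^{x_P}\frac{dx}{D\big(x,\min\{Y(x),\eta\}\big)} .
\]
Among the pairs that give the same profile, we take $\xi=x_0$ whenever the profile is continuous. In particular $\xi<x_P$. The control associated with $\varphi_{\xi,\eta}$ is
\begin{equation}\label{bopt}
b^{\xi,\eta}(t)=\begin{cases}
\beta_*&\text{on }(0,\tau_1),\quad\text{until }x=\xi,\\
\beta&\text{on }(\tau_1,\tau_2),\quad\text{until }y=\min\{Y(\xi),\eta\},\\
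\beta_*&\text{on }(\tau_2,\tau_3),\quad\text{until }X=Q,\\
\gamma/s(t)&\text{on }(\tau_3,\tau_4),\quad\text{with }i=i_M,\text{ until }y=\eta,\\
\beta_*&\text{on }(\tau_4,\tau_5),\quad\text{until }x=x_P,\\
\beta&\text{on }(\tau_5,\infty).
\end{cases}
\end{equation}
The third phase is skipped unless $\xi<x_Q$ and $\eta>y_Q$. The fourth is skipped unless $\eta>Y(\xi)$. In the last phase the trajectory passes through $P$, at a \emph{reaching time} $\bar t^{\,\xi,\eta}$. The pair $(x_0,y_P)$ gives the greedy control. The pair $(x_0,y_0)$ gives the \emph{immediate lockdown}, which applies $\beta_*$ from the start until $\cA$ is reached.

\begin{theorem}\label{ThMain}
Let $\mu=\omega=0$, $v>0$ and $X_0\in\cB\setminus\cA$.
\begin{enumerate}
\item The optimal controls are exactly the controls \eqref{bopt} for which $(\xi,\eta)$ minimizes $C$. The value $V=\min C$ is continuous on $\cB\setminus\cA$.
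\item Let $(\xi,\eta)$ minimize $C$ and let $t_f>\bar t^{\,\xi,\eta}$, as is always the case when $t_f>v^{-1}\log(\beta s_0/\gamma)$. Then $b^{\xi,\eta}$ is optimal for $\cP$, and for $\cP_\eps$ with $\eps$ small enough. All optimal controls of these problems are among those of assertion 1.
\item Every optimal control has $\tau_4<\tau_5$. On $(\tau_3,\tau_4)$ it satisfies $\gamma^2/s+v^2/i_M\le(\gamma-v)\beta$.
\item If an optimal control has $\tau_1>0$, then $\gamma i+vs$ takes the same value at $\tau_1$ and $\tau_2$, and
\[
s_0>\frac{\gamma}{\beta_*}+\frac{\gamma i_0}{v},\qquad \frac{\gamma^2}{s_0}+\frac{v^2}{i_0}>(\gamma-v)\beta .
\]
\item If $\gamma^2/s_0+v^2/i_M\ge(\gamma-v)\beta$, the immediate lockdown is the unique optimal control. The optimal control is also unique if $v<v_0$, where $v_0>0$ depends only on $\beta,\gamma,s_0,i_0$.
\item The greedy control satisfies $\displaystyle V(X_0)<E(b^{gr})<\frac{\beta s_0}{\gamma}\,V(X_0)$.
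\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Assertions 1 and 2.} The description of the optimal controls follows from Proposition \ref{PropRed} and Theorem \ref{ThProfile}. The function $C$ and its rectangle depend continuously on $X_0$, hence so does $\min C$. Proposition \ref{PropHor} and the bound $s(t)\le s_0e^{-vt}$ give assertion 2.

\smallskip
\emph{Assertion 3.} Suppose that $K>c\beta$ at a point $(x',Y(x'))$ inside the fourth phase. Replace the profile by the constant $Y(x')$ on a short interval $(x',x'+\delta)$. By (C2) this lowers the cost, a contradiction. So $K\le c\beta$ during that phase. Since $K(P)>\gamma\beta>c\beta$, the phase cannot end at $P$. Hence $\eta<y_P$ and $\tau_4<\tau_5$.

\smallskip
\emph{Assertion 4.} If $\tau_1>0$, the profile jumps at $\xi\in(x_0,x_P)$. Theorem \ref{ThProfile} gives $D(X^-)=D(X^+)$. Together with (C3), it also gives $X_0\in\cZ$ and $K(X_0)>c\beta$. These are the two inequalities.

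\smallskip
\emph{Assertion 5.} For $x_0<x<x_P$ and $y_0\le y\le Y(x)$ we have $s<s_0$ and $i\le i_M$. Under the first hypothesis, (C2) gives $\partial_yD<0$ at all these points. So the constant $y_0$ is the only minimizer.

For the second statement, note that $bs\ge\gamma$ along the greedy trajectory until it reaches $P$. There $i\ge i_0$ and $\dot s\le-\gamma i_0$, whence $V(X_0)\le\beta s_0/(\gamma i_0)$. On an optimal trajectory, before $\tau_5$, we have $\frac{d}{dt}\log i\ge-(\beta-b)s_0$. Therefore
\[
\frac\gamma\beta<s\le s_0,\qquad i_0\exp\Big(-\frac{\beta s_0^2}{\gamma i_0}\Big)\le i<1 .
\]
These bounds do not depend on $v$. By (C1), they also hold between the graphs of two minimizers. Differentiating $\partial_yD=-v+c(\beta s-\gamma)i/D$, we find
\[
\partial_y^2D=\frac{c\,i}{D^2}\Big[\frac{v(s+i)(\beta s-\gamma)^2}{D}-\beta^2si-\gamma v\Big].
\]
Under the above bounds this is negative for small $v$, so $1/D$ is strictly convex in $y$. The average of two distinct minimizers would then be a profile with smaller cost.

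\smallskip
\emph{Assertion 6.} The first inequality follows from assertion 3. Let $\varphi$ be a profile. By (C1), the value of $i$ at $(x,\varphi(x))$ does not exceed its value at $(x,Y(x))$. The value of $s$ is at most $s_0$ at the first point, and it is larger than $\gamma/\beta$ at the second. Hence $D(x,\varphi(x))<\frac{\beta s_0}{\gamma}D(x,Y(x))$, and $E(b^{gr})=I(Y)<\frac{\beta s_0}{\gamma}I(\varphi)$.
\end{proof}

\begin{remark}
One unit of effort lowers $H_\beta$ by $D=\gamma i+vs$. Without vaccination, effort is best spent when $i$ is largest, and this leads to the greedy control. With vaccination, a lockdown also gains time for the vaccine, and this gain is largest while $s$ is high. The first and the last lockdown in \eqref{bopt} are both due to the term $vs$.
\end{remark}

\section{Three Scenarios}\label{SecScen}

We now prove that Theorem \ref{ThMain} is sharp in three respects. For $0<\lambda\le1$, replacing $(s,i,i_M,b)$ by $(\lambda s,\lambda i,\lambda i_M,b/\lambda)$ preserves the equations and divides all efforts by $\lambda$. So each example can be rescaled to satisfy $s_0+i_0\le1$.

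\subsection*{Scenario 1. The factor $\beta s_0/\gamma$ cannot be lowered}

Fix $\beta_*,\beta,\gamma,v$ and $s_0>\gamma/\beta$. Let $\hat X=(s_0,\hat\imath)$, with $0<\hat\imath<i_M$, be the point at which $H_\beta=H_\beta(P)$. As $i_0\downarrow\hat\imath$ we have $x_0\uparrow x_P$, and eventually $X_0\in\cB\setminus\cA$ by Proposition \ref{PropRed}. Comparison with the immediate lockdown gives
\[
\frac{E(b^{gr})}{V(X_0)}\ge\frac{C(x_0,y_P)}{C(x_0,y_0)}\longrightarrow\frac{D(\hat X)}{D(P)}\ge\frac{vs_0}{\gamma i_M+v\gamma/\beta}.
\]
The last quantity tends to $\beta s_0/\gamma$ as $i_M\to0$.

\subsection*{Scenario 2. All six phases are present}

Fix $\beta_*,\beta,\gamma,i_M$. The number $\theta:=(x_P-x_Q)/(\gamma i_M)$ does not depend on $v$, and the greedy effort from $Q$ is less than $\ub\theta$. A lockdown of length $\theta$ from $Q$ increases $x$ by $\int_0^\theta D\,dt$. As $v\to0$, this integral tends to $\int_0^\theta\gamma i\,dt$, computed with $v=0$. The limit is less than $x_P-x_Q$, because $i<i_M$ for $t>0$. Thus, for small $v$, the immediate lockdown from $Q$ lasts longer than $\theta$ and costs more than the greedy control. We fix such a $v$.

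As $x\to-\infty$ on the line $y=y_Q$, we have $s\to\infty$. Since $H_{\beta_*}$ is constant there, $i\to0$ and $K\to\infty$. Choose $x_0<x_Q$ with $K(x_0,y_Q)>c\beta$. On $(x_0,x_P)$, the constant function $y_Q$ costs more than $Y$. Let $y_0<y_Q$ be close to $y_Q$, and let $(\xi,\eta)$ minimize $C$.
\begin{itemize}
\item By continuity, every profile with values in $[y_0,y_Q]$ costs more than $Y$. Hence $\eta>y_Q$.
\item We have $\partial_yD<0$ near $(x_0,y_Q)$. If $\xi=x_0$, lowering the profile to $y_0$ on a short initial interval would reduce the cost. Hence $\xi>x_0$, and $(\xi,y_0)\in\cZ$ by Theorem \ref{ThProfile}.
\item Since $Z(Q)<\gamma v/\beta_*$, the point $(x_Q,y_0)$ is not in $\cZ$. Hence $\xi<x_Q$ by (C3).
\end{itemize}
As also $\eta<y_P$, every optimal control has $0<\tau_1<\tau_2<\tau_3<\tau_4<\tau_5$. It contains three separate lockdowns.

\subsection*{Scenario 3. The optimal control is not unique}

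Fix $\beta,\gamma,i_M$. Let $X'=(s',i_M/2)$, with $s'>\gamma/\beta$, lie on the $\beta$-orbit through $P$. Then
\[
\beta s'-\gamma-\gamma\log(\beta s'/\gamma)=\beta i_M/2+v\log2,
\]
so $s'$ stays away from $\gamma/\beta$ as $v\to0$. We can therefore fix $v>0$ such that $K(X')<c\beta$. Going backwards along the same orbit, $D$ tends to infinity. Choose a point $X''=(s'',i'')$ before $X'$ at which $D$ exceeds its maximum on the arc from $X'$ to $P$. None of this involves $\beta_*$, and we now choose $\beta_*<\gamma/s''$.

The points $X''$ and $X'$ have coordinates $(x_P,y'')$ and $(x_P,y')$, with $y''<y'<y_P$. The function $F(\eta):=C(x_0,\eta)$ does not depend on $y_0$. As $x_0\uparrow x_P$,
\[
\frac{F(\eta)}{\ub\,(x_P-x_0)}\longrightarrow\frac1{D(x_P,\eta)}\quad\text{uniformly for }\eta\in[y'',y_P].
\]
Recall that $\partial_yD(X')>0$. So we can fix $x_0<x_P$ such that $Y(x_0)>y'$, $s(x_0,y'')<\gamma/\beta_*$ and
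\[
F(y'')<F_*:=\min_{[y',y_P]}F<F(y').
\]
Let $y_0$ be the largest point of $(y'',y')$ at which $F=F_*$, and start from $(x_0,y_0)$. Then $s_0<\gamma/\beta_*$, so assertion 4 of Theorem \ref{ThMain} gives $V(X_0)=\min_{[y_0,y_P]}F=F_*$. This minimum is attained at $\eta=y_0$ and at some $\eta>y'$. The immediate lockdown is therefore optimal, and so is a control that begins by waiting. Ties of this kind have been observed numerically in other lockdown models \cite{Skiba}.

\section{Conclusions}

We have studied the ICU-constrained problem of \cite{AFG} when susceptibles are added or removed by causes other than infection. For feasible data above the immunity threshold from which an intervention is needed, and under \eqref{H}, we have proved the following.
\begin{itemize}
\item If vaccination is slower than recovery and the net inflow is initially non-negative, the greedy control is the unique optimum.
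\item If the net inflow is negative at $P$, it is never optimal to keep the ICU saturated up to the immunity threshold.
\item With vaccination alone, the optimal controls are those of the family \eqref{bopt} that minimize $C$. Compared with the greedy pattern, they may add one lockdown at the start, and they always finish the intervention with a lockdown.
\end{itemize}
We have not determined the optimal controls when $\mu+\omega>0$ and $a(s_0,i_0)<0$. Nor have we treated horizons so short that no optimal control of $\cP_\infty$ meets the target.

\section{Appendix. Proof of Theorem \ref{ThZones}}

We use two preliminary facts.

\smallskip
\emph{A Lyapunov function.} Define $e_k\in\mathbb R$ by $D(\gamma/k,e_k)=0$. Since $D$ is non-decreasing in $s$ and increasing in $i$, \eqref{H} gives $e_k<i_M$. We use a function of the classical Volterra type (compare \cite{KW}):
\[
W_k(s,i):=\int_{\gamma/k}^{s}\frac{kr-\gamma}{kr+\omega}\,dr+\int_{i_M}^{i}\Big(1-\frac{e_k}{r}\Big)dr .
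\]
Along a $k$-orbit, $\dot s=-(\kappa+ke_k)(s-\gamma/k)-(ks+\omega)(i-e_k)$. Hence
\[
\dot W_k=-(\kappa+ke_k)\,\frac{(ks-\gamma)^2}{k(ks+\omega)}\le0,\qquad\text{because}\quad \kappa+ke_k=\frac{\kappa\omega+k(\mu+\omega)}{\gamma+\omega}\ge0 .
\]
On $\{i\ge i_M\}$ we have $W_k>0$, except at $(\gamma/k,i_M)$, where $W_k=0$. We have $W_k(\gamma/k,\ell)<0$ if $\ell>0$ and $e_k\le\ell<i_M$. Finally, $W_k(\cdot,i_M)$ is strictly increasing on $[\gamma/k,\infty)$, and
\begin{equation}\label{Wsigma}
0<W_k(\sigma_k(X),i_M)\le W_k(X)\qquad\text{for }X\in\cO_k .
\end{equation}

\emph{Arrival at $s=\gamma/k$.} Let a trajectory start in $\bS_k$, and let $T_0\le\infty$ be the first time at which $s=\gamma/k$. Assume that, on $[0,T_0)$, we have $i\le i_M$ and $(k-b)^+$ is integrable. Assume also that either $b\le k$ throughout this interval, or $D\ge0$ throughout it. We claim that
\begin{equation}\label{limit}
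X(t)\to(\gamma/k,\ell)\quad\text{as }t\uparrow T_0,\qquad \ell>0,\quad e_k\le\ell\le i_M,
\end{equation}
and that $\ell=e_k$ if $T_0=\infty$.

For $T_0<\infty$ we only need $D(X(T_0))\ge0$. If $b\le k$, then $\dot s\ge-D-(ks-\gamma)i$. So $D(X(T_0))<0$ would make $s$ increase just before $T_0$, which is impossible. For $T_0=\infty$, write
\[
\log\frac{i(t)}{i(0)}=\int_0^t(ks-\gamma)+\int_0^t(b-k)^+s-\int_0^t(k-b)^+s .
\]
The left-hand side is bounded above, the integrands are non-negative, and the last integral converges. So all three integrals converge, and $i\to\ell>0$. As $s$ is Lipschitz, $s\to\gamma/k$. Then $s+i$ and its derivative $-D$ both converge, which forces $D(\gamma/k,\ell)=0$. The claim is proved.

\begin{enumerate}
\item By \eqref{limit}, $W_\beta\le0$ when the trajectory first reaches $s=\gamma/\beta$. The $\beta$-orbit from that point keeps $W_\beta\le0$, hence $i\le i_M$. Applying this to $\beta$-orbits gives $\bS_\beta\setminus\cO_\beta\subset\cA$. A $\beta$-orbit from $\cO_\beta$ reaches $i=i_M$ with $\dot i>0$, so $\cO_\beta\cap\cA=\varnothing$.

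\item The $k$-orbits from $\cO_k$ meet $i=i_M$ transversally. So $\cO_k$ is relatively open and $\sigma_k$ is smooth.

Let $X\in\bS_k\setminus(\cO_k\cup\Gamma_k)$. Its $k$-orbit has $i<i_M$ on $[0,T_0)$ and satisfies \eqref{limit} with $\ell<i_M$. Hence $W_k<0$ at some time $t_1<T_0$. Nearby $k$-orbits also have $i<i_M$ on $[0,t_1]$ and $W_k<0$ at $t_1$, so they never reach $i=i_M$. Thus $\cO_k\cup\Gamma_k$ is relatively closed.

Let $\cO_k\ni X_n\to X\in\Gamma_k$, let $X(\cdot)$ be the $k$-orbit of $X$, and let $t_1<T_0$. For large $n$, the $k$-orbit of $X_n$ reaches $i=i_M$ after the time $t_1$. By \eqref{Wsigma},
\[
\limsup_{n\to\infty}W_k(\sigma_k(X_n),i_M)\le W_k(X(t_1)).
\]
The right-hand side tends to $0$ as $t_1\uparrow T_0$. Hence $\sigma_k(X_n)\to\gamma/k$.

\item Let $(f_1,f_2)$ be the vector field of \eqref{sys} with $b=k$, and set $m_k:=s\,\partial_s\sigma_k/(ks-\gamma)$. Since $\sigma_k$ is constant on $k$-orbits,
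\[
\partial_s\sigma_k=\frac{m_kf_2}{si},\qquad \partial_i\sigma_k=-\frac{m_kf_1}{si}.
\]
For any control, $\frac{d}{dt}\sigma_k=(b-k)\,si\,(\partial_i\sigma_k-\partial_s\sigma_k)=(b-k)m_kD$. Equality of the mixed derivatives of $\sigma_k$ gives
\[
0=\partial_s\Big(\frac{m_kf_1}{si}\Big)+\partial_i\Big(\frac{m_kf_2}{si}\Big)=\frac{1}{si}\Big[f_1\partial_sm_k+f_2\partial_im_k-\Big(\kappa+\frac as\Big)m_k\Big].
\]
This is the stated linear equation for $m_k$. On $i=i_M$ we have $\sigma_k=s$, so $m_k>0$ there, and hence everywhere in $\cO_k$.

\item We have $T\le T_0$. If $T<T_0$, then $X(T)\in\Gamma_\beta$ and assertion 2 applies. If $T=T_0$, then by \eqref{limit} the limit of $W_\beta(X(t))$ is non-positive, and \eqref{Wsigma} gives the conclusion.

\item Suppose that an admissible trajectory starts at such a point. By (I2), $D\ge0$ as long as $s>\gamma/\beta_*$, so \eqref{limit} holds with $k=\beta_*$. The argument for assertion 4 then shows that $\sigma_{\beta_*}\to\gamma/\beta_*$ at the exit time from $\cO_{\beta_*}$. But $\sigma_{\beta_*}$ starts above $\gamma/\beta_*$, and by assertion 3 it is non-decreasing until that time. This is a contradiction. \qed
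\end{enumerate}

\end{document}
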